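# Distributed minimization of a nonsmooth function of a sum: an optimal last-iterate rate for convex problems with weakly convex parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a time-varying network with doubly stochastic weights seek to minimize a convex function $f=g(\sum_i h_i)$ over a compact convex set, where $h_i$ is private to agent $i$. Sundhar Ram, Nedić and Veeravalli proved convergence of a tracking algorithm for smooth $g$ and $h_i$, and left the nonsmooth case and the rate open. We show that their algorithm can fail when $g$ has a single kink. We then give an algorithm for weakly convex $g$ and $h_i$, where $g$ is non-decreasing in each argument whose inner functions are nonsmooth. In every time slot an agent uses one exchange with its neighbours, one subgradient evaluation and one proximal step on $g$. With stepsizes of order $1/\sqrt k$, the current iterate of every agent has error $O(1/\sqrt k)$, the best possible dimension-free order. With slightly smaller stepsizes, all iterates converge to the solution of least norm.

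**Keywords:** distributed optimization; nonsmooth optimization; weak convexity; distributed regression

**AMS Subject Classification:** 90C25; 90C30

## 1. Introduction

We study optimization in a network whose objective is a known function $g$ of the sum of private functions $h_i$. The agents communicate only with their current neighbours and know nothing about the topology. The class was introduced by Sundhar Ram, Nedić and Veeravalli [17]. Their main result [17, Theorem 5.3] gives convergence to an optimal point when $g$ and the $h_i$ have Lipschitz gradients. It assumes convexity only of the composite objective, not of its parts. They ask for extensions to nonsmooth functions, to finite-time bounds and to noisy gradients.

Later work falls into three groups.

- **Smooth problems.** Linear or accelerated rates are known for aggregative problems [9], for sums over time-varying graphs [8], and for strongly convex sums of nonconvex functions [19]. The method of [3] allows nonsmooth convex coupling constraints, but keeps $g$ and $h_i$ smooth.
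- **Nonsmooth problems with convex parts.** For sums, the rate $O(1/\sqrt k)$ is known for the last iterate [10] (see also [18]), and the optimal complexity over time-varying graphs is determined in [7]. A nonlinear $g$ can be treated by duality when the resulting saddle function is convex–concave. Running averages then have rate $O(1/\sqrt k)$ [12].
- **Nonsmooth problems with weakly convex parts.** For sums, [4] bounds the smallest gradient norm of a Moreau envelope by $k^{-1/4}$, up to a logarithmic factor.

To our knowledge, no earlier result gives the rate $O(1/\sqrt k)$ for this class when the parts are neither smooth nor convex.

We make two contributions. The first is Theorem 5.5. It keeps the network model of [17], the compact constraint set and the convexity of the composite alone. It replaces smoothness by weak convexity and a monotonicity condition, and it allows vector-valued $h_i$. It gives a last-iterate rate $O(1/\sqrt k)$ for stepsizes $a/\sqrt k$, and convergence to the least-norm solution for slightly smaller stepsizes. Under a Hölder error bound, one stepsize rule gives both. The algorithm needs the proximal map of the common function $g$, and it has no inner consensus loop.

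The second contribution is a set of limits. The algorithm of [17] fails under our assumptions, the order $1/\sqrt k$ cannot be improved, and weak convexity cannot simply be omitted.

The components of our algorithm are known:

- dual averaging [5,15] with averaged query points [10,16], which are known to improve consensus [6];
- variable Moreau smoothing [2];
- second-order dynamic consensus [21], used for smooth problems in [11].

Selecting the least-norm solution by a vanishing quadratic term is the classical idea of Tikhonov regularization. The new step is Lemma 5.2. It shows that, along the averaged trajectory, weakly convex functions can be tracked as accurately on average as smooth ones.

Sections 2 and 3 give the algorithm and the assumptions, and Section 4 collects auxiliary results. Section 5 proves the main theorem and its limits. Sections 6 and 7 treat extensions and regression, and Section 8 concludes.

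## 2. Problem and algorithm

The agents are indexed by $V=\{1,\dots,m\}$, and the problem is

$$
\text{minimize } f(x):=g(S(x))\ \text{ subject to } x\in X,\qquad S(x):=\sum_{i=1}^m h_i(x). \tag{1}
$$

Here $X\subset\mathbb R^p$, $g:\mathbb R^q\to\mathbb R$ and $h_i=(h_{i,1},\dots,h_{i,q}):X\to\mathbb R^q$. The optimal value is $f^*$ and the optimal set is $X^*$.

At a point $x\in X$, agent $i$ can evaluate $h_i(x)$ and a $p\times q$ matrix $J_i(x)$, whose column $J_{i,j}(x)$ is a subgradient of $h_{i,j}$. All agents know $m$, $X$, $g$, and a number $\rho\ge0$ such that $g+\frac\rho2\|\cdot\|^2$ is convex. Put $\mu_k=1/(k+2\rho)$ and

$$
g_k(s)=\min_t\Big\{g(t)+\frac{\|t-s\|^2}{2\mu_k}\Big\}.
$$

The minimizer $t$ is unique, and $\nabla g_k(s)=(s-t)/\mu_k$ [2, Lemma 3.1].

In slot $k\ge1$, agent $i$ receives four vectors $x,y\in\mathbb R^p$ and $s,v\in\mathbb R^q$ from each agent in its neighbour set $N_i(k)$, which contains $i$. For any such variable $\theta$, write $\bar\theta_{i,k-1}=\sum_{j\in N_i(k)}a_{i,j}(k)\theta_{j,k-1}$. With $P_X$ the Euclidean projection and $\alpha_k$ the stepsize, the agent computes

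$$
\begin{aligned}
z_{i,k}&=P_X[-\alpha_k\bar y_{i,k-1}], & x_{i,k}&=\big(1-\tfrac1k\big)\bar x_{i,k-1}+\tfrac1k z_{i,k},\\
v_{i,k}&=\bar v_{i,k-1}+r_{i,k}, & s_{i,k}&=\bar s_{i,k-1}+v_{i,k},\\
d_{i,k}&=J_i(x_{i,k})\nabla g_k(ms_{i,k}),\qquad & y_{i,k}&=\bar y_{i,k-1}+d_{i,k},
\end{aligned} \tag{2}
$$

where

$$
r_{i,k}=h_i(x_{i,k})-2h_i(x_{i,k-1})+h_i(x_{i,k-2}).
$$

The initial values are $x_{i,0}=x_{i,-1}=P_X[0]$, $s_{i,0}=h_i(x_{i,0})$, $v_{i,0}=0$ and $y_{i,0}=0$.

The point $x_{i,k}$ is the agent's estimate of a solution. The variable $s_{i,k}$ tracks $S/m$, and $v_{i,k}$ tracks its increments. The variable $y_{i,k}$ accumulates search directions.

## 3. Assumptions

Let $R_{i,j}(x,u)=h_{i,j}(u)-h_{i,j}(x)-J_{i,j}(x)^{\rm T}(u-x)$.

**Assumption 3.1**

(a) The set $X$ is non-empty, convex and compact, and $\|x\|\le D$ on $X$.

(b) The function $f$ is convex on $X$.

(c) The function $g+\frac\rho2\|\cdot\|^2$ is convex on $\mathbb R^q$.

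(d) Each $h_{i,j}$ is $M$-Lipschitz on $X$. For all $x,u\in X$, we have $|h_{i,j}(x)|\le M$, $\|J_{i,j}(x)\|\le M$ and $R_{i,j}(x,u)\ge-\frac L2\|u-x\|^2$.

(e) For each $j$, either $g$ is non-decreasing in its $j$th argument, or $R_{i,j}(x,u)\le\frac L2\|u-x\|^2$ for all $i\in V$ and $x,u\in X$.

A function with a Lipschitz gradient is weakly convex and satisfies both remainder bounds. Hence every problem covered by [17, Theorem 5.3] satisfies Assumption 3.1 with $q=1$. The network assumptions are those of [17].

**Assumption 3.2** There is an integer $Q\ge1$ such that, for every $k\ge0$, the graph with an edge from $j$ to $i$ whenever $j\in N_i(k+1)\cup\dots\cup N_i(k+Q)$ is strongly connected.

**Assumption 3.3** Each matrix $A(k)=[a_{i,j}(k)]$ is doubly stochastic. For some $\eta\in(0,1)$, we have $a_{i,j}(k)\ge\eta$ when $j\in N_i(k)$, and $a_{i,j}(k)=0$ otherwise.

**Assumption 3.4** The stepsize is $\alpha_k=1/b_k$, where $b_k=w_1+\dots+w_k$ and $\{w_k\}$ is positive and non-increasing.

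Assumption 3.4 covers $\alpha_k=a/k^{\theta}$ with $a>0$ and $0<\theta\le1$. It implies that $\alpha_k$ is decreasing, that $k\alpha_k$ is non-decreasing, and that $b_{k+1}\le2b_k$. The agents need not know $M$, $L$, $Q$ or $\eta$.

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $m,q,Q,\eta,D,M,L,\rho$ and $g$. In particular, it does not depend on the dimension $p$, the time or the stepsizes.

## 4. Preliminaries

The three lemmas in this section are versions of standard facts, and we prove them in the appendix. The first concerns the smoothing (compare [2]). Let $\partial g(s)$ be the set of $\lambda$ such that

$$
g(s')\ge g(s)+\lambda^{\rm T}(s'-s)-\tfrac\rho2\|s'-s\|^2\quad\text{for all } s'.
$$

Under Assumption 3.1(c), these sets are non-empty and uniformly bounded over bounded sets.

**Lemma 4.1** *Let Assumption 3.1(c) hold, and let $\Lambda$ bound the subgradients of $g$ on a ball $B$. For all $k\ge1$, $s\in B$ and $s'\in\mathbb R^q$:*

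(a) $\|\nabla g_k(s)\|\le2\Lambda$ *and* $\|\nabla g_k(s')-\nabla g_k(s)\|\le3(k+2\rho)\|s'-s\|$;

(b) $g_k(s')\ge g_k(s)+\nabla g_k(s)^{\rm T}(s'-s)-2\rho\|s'-s\|^2$;

(c) $0\le g(s)-g_k(s)\le\Lambda^2/k$ *and* $g_{k+1}(s)\le g_k(s)+2\Lambda^2/k^2$;

(d) *if $g$ is non-decreasing in its $j$th argument, then* $[\nabla g_k(s)]_j\ge0$.

The second is the dual averaging estimate of [15], with two terms retained that are often discarded.

**Lemma 4.2** *Let Assumptions 3.1(a) and 3.4 hold. Given vectors $\zeta_k$, put $\tilde z_k=P_X[-\alpha_k\sum_{l<k}\zeta_l]$. Then, for $x\in X$,*

$$
\sum_{k=1}^n\zeta_k^{\rm T}(\tilde z_k-x)+\frac{b_{n+1}}2\|\tilde z_{n+1}-x\|^2\le\frac12\sum_{k=1}^{n+1}w_k(\|x\|^2-\|\tilde z_k\|^2)+\frac12\sum_{k=1}^n\alpha_k\|\zeta_k\|^2.
$$

### 4.1 Distributed averaging

For vectors $\theta_{1,k},\dots,\theta_{m,k}$, define the mean and the disagreement by

$$
\hat\theta_k=\frac1m\sum_i\theta_{i,k},\qquad \delta(\theta_k)=\max_i\|\theta_{i,k}-\hat\theta_k\|.
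$$

**Lemma 4.3** *Let Assumptions 3.2–3.4 hold, and let $\theta_{i,k}=c_k\bar\theta_{i,k-1}+\xi_{i,k}$ with $c_k\in[0,1]$. Then $\hat\theta_k=c_k\hat\theta_{k-1}+\hat\xi_k$, and:*

(a) $\delta(\theta_k)\le C\big(\delta(\theta_0)+\sup_l\delta(\xi_l)\big)$;

(b) *if $\delta(\theta_0)=0$ and $\delta(\xi_k)\le K\alpha_k/k$ for all $k$, then* $\delta(\theta_k)\le CK\alpha_k/k$;

(c) $\sum_{k=1}^nk\,\delta(\theta_k)\le C\big(\delta(\theta_0)+\sum_{k=1}^nk\,\delta(\xi_k)\big)$.

## 5. Algorithm convergence

We first explain the design, taking $\alpha_k$ of order $k^{-1/2}$. Smoothing $g$ can destroy the convexity of the composite. In our analysis this costs $\sqrt{\mu_k}$ per step, so we take $\mu_k$ of order $1/k$. The map $\nabla g_k$ then amplifies tracking errors by a factor of order $k$, and the sum $S$ must be tracked to accuracy $k^{-3/2}$. This is much less than the distance, of order $1/k$, that an iterate can move in one slot.

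The tracker in (2) is driven by the second differences $r_{i,k}$. For smooth $h_i$ they have the required order $k^{-3/2}$, but at a kink they can have order $1/k$. Weak convexity bounds them from below, and their sum telescopes. Together, these two facts make them small on average.

In the following lemmas, Assumptions 3.1–3.4 are in force. Define

$$
\varepsilon_k=\alpha_k+\frac1{\sqrt k},\qquad E_n=\sum_{k=1}^n\varepsilon_k\ge1,\qquad \tilde z_k=P_X[-\alpha_k\hat y_{k-1}].
$$

All $x_{i,k}$ and $z_{i,k}$ lie in $X$. Averaging (2) over the agents gives

$$
\hat y_k=\sum_{l=1}^k\hat d_l,\qquad \hat x_k=\frac1k\sum_{l=1}^k\hat z_l,\qquad \hat z_k-\hat x_k=(k-1)(\hat x_k-\hat x_{k-1}). \tag{3}
$$

By induction, $m\hat v_k=\sum_i\big(h_i(x_{i,k})-h_i(x_{i,k-1})\big)$, and therefore

$$
m\hat s_k=\sum_ih_i(x_{i,k}). \tag{4}
$$

We begin with consensus and the regularity of the mean trajectory.

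**Lemma 5.1** *A ball $B$ about the origin, of radius at most $C$, contains $S(X)$ and all $ms_{i,k}$. For all $i\in V$ and $k\ge1$,*

$$
\|d_{i,k}\|\le C,\qquad\|z_{i,k}-\tilde z_k\|\le C\alpha_k,\qquad\delta(x_k)\le C\alpha_k/k, \tag{5}
$$

$$
\|\hat x_k-\hat x_{k-1}\|\le 2D/k,\qquad\|\hat x_{k+1}-2\hat x_k+\hat x_{k-1}\|\le C\varepsilon_k/k. \tag{6}
$$

*Proof* We have $\|r_{i,k}\|\le4\sqrt qM$. Lemma 4.3(a), applied first to $v$ and then to $s$, gives $\delta(s_k)\le C$. With (4), this yields the ball $B$. Lemma 4.1(a) now gives $\|d_{i,k}\|\le C$, so $\|\hat y_k\|\le Ck$ and, by Lemma 4.3(a), $\delta(y_k)\le C$.

Since $P_X$ is non-expansive, $\|z_{i,k}-\tilde z_k\|\le\alpha_k\delta(y_{k-1})\le C\alpha_k$. Lemma 4.3(b), with $c_k=1-1/k$ and $\xi_{i,k}=z_{i,k}/k$, completes the proof of (5).

The first bound in (6) follows from $\hat x_k-\hat x_{k-1}=(\hat z_k-\hat x_{k-1})/k$. Because $k\alpha_k$ is non-decreasing, $\alpha_k-\alpha_{k+1}\le\alpha_k/(k+1)$. Hence

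$$
\|\tilde z_{k+1}-\tilde z_k\|\le\alpha_{k+1}\|\hat d_k\|+(\alpha_k-\alpha_{k+1})\|\hat y_{k-1}\|\le C\alpha_k,
$$

and (5) gives $\|\hat z_{k+1}-\hat z_k\|\le C\alpha_k$. Finally, by (3),

$$
(k+1)(\hat x_{k+1}-2\hat x_k+\hat x_{k-1})=\hat z_{k+1}-\hat z_k-2(\hat x_k-\hat x_{k-1}),
$$

which proves the second bound. ■

The next lemma takes the place of smoothness of the inner functions.

**Lemma 5.2** *For all $i\in V$ and $n\ge1$, we have $\sum_{k=1}^nk\|r_{i,k}\|\le CE_n$.*

*Proof* Fix $i$ and $j$. Put $\phi_k=h_{i,j}(\hat x_k)$ and $\Delta_k=\phi_{k+1}-2\phi_k+\phi_{k-1}$. By Assumption 3.1(d) and (6), for $k\ge1$,

$$
\Delta_k=J_{i,j}(\hat x_k)^{\rm T}(\hat x_{k+1}-2\hat x_k+\hat x_{k-1})+R_{i,j}(\hat x_k,\hat x_{k+1})+R_{i,j}(\hat x_k,\hat x_{k-1})\ge-\frac{C\varepsilon_k}k.
$$

Thus $k|\Delta_k|\le k\Delta_k+2C\varepsilon_k$. Summation by parts and (6) give

$$
\sum_{k=1}^nk\Delta_k=n(\phi_{n+1}-\phi_n)-(\phi_n-\phi_0)\le4MD.
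$$

Consequently $\sum_{k=1}^nk|\Delta_k|\le CE_n$.

We have $r_{i,1}=0$, since $x_{i,1}=P_X[0]$. For $k\ge2$, Lipschitz continuity gives

$$
|[r_{i,k}]_j|\le|\Delta_{k-1}|+M\big(\delta(x_k)+2\delta(x_{k-1})+\delta(x_{k-2})\big).
$$

Multiply by $k$ and sum over $k$ and $j$. The claim follows from (5) and $\delta(x_0)=0$. ■

We can now bound the tracking error $e_k=\max_i\|ms_{i,k}-S(\hat x_k)\|$.

**Lemma 5.3** *For all $n\ge1$, we have $\sum_{k=1}^nk\,e_k\le CE_n$.*

*Proof* Lemmas 4.3(c) and 5.2 give $\sum_{k\le n}k\,\delta(v_k)\le CE_n$. A second use of Lemma 4.3(c) gives $\sum_{k\le n}k\,\delta(s_k)\le CE_n$. By (4), $e_k\le m\delta(s_k)+C\delta(x_k)$, and (5) finishes the proof. ■

The last lemma relates the objective value to the directions used by the agents.

**Lemma 5.4** *For all $x^*\in X^*$ and $n\ge1$,*

$$
n\big(f(\hat x_n)-f^*\big)\le m\sum_{k=1}^n\hat d_k^{\rm T}(\tilde z_k-x^*)+CE_n.
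$$

*Proof* Put $f_k=g_k\circ S$, $F_k=f_k(\hat x_k)-f^*$ and $F_0=0$. Let

$$
\lambda_k=\nabla g_k(S(\hat x_k)),\qquad G_k=\sum_iJ_i(x_{i,k})\lambda_k.
$$

By Lemma 4.1(a),

$$
\|\lambda_k\|\le C,\qquad\|G_k\|\le C,\qquad\|G_k-m\hat d_k\|\le Ck\,e_k. \tag{7}
$$

Let $u\in X$. In either case of Assumption 3.1(e), Assumption 3.1(d) and Lemma 4.1(d) give

$$
[\lambda_k]_jR_{i,j}(x_{i,k},u)\ge-\tfrac L2|[\lambda_k]_j|\,\|u-x_{i,k}\|^2.
$$

Sum over $i$ and $j$, and replace $x_{i,k}$ by $\hat x_k$ everywhere except in the argument of $J_i$. The replacement costs at most $C\delta(x_k)$, so

$$
\lambda_k^{\rm T}\big(S(u)-S(\hat x_k)\big)\ge G_k^{\rm T}(u-\hat x_k)-C\|u-\hat x_k\|^2-C\alpha_k/k.
$$

Since $S$ is Lipschitz, Lemma 4.1(b) yields

$$
f_k(u)\ge f_k(\hat x_k)+G_k^{\rm T}(u-\hat x_k)-C\|u-\hat x_k\|^2-C\alpha_k/k. \tag{8}
$$

We use (8) at two points. First let $k\ge2$, take $u=\hat x_{k-1}$, and multiply by $k-1$. Lemma 4.1(c) gives $f_k(\hat x_{k-1})\le f_{k-1}(\hat x_{k-1})+C/(k-1)^2$. Using (3) and (6), we obtain

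$$
G_k^{\rm T}(\hat z_k-\hat x_k)\ge(k-1)(F_k-F_{k-1})-C\varepsilon_k. \tag{9}
$$

This also holds for $k=1$, because $\hat z_1=\hat x_1$.

Next take $u=\hat x_k+\tau(x^*-\hat x_k)$ with $\tau=1/\sqrt k$. By Lemma 4.1(c) and the convexity of $f$,

$$
f_k(u)\le f(u)\le(1-\tau)f(\hat x_k)+\tau f^*\le f_k(\hat x_k)-\tau F_k+C/k. \tag{10}
$$

Combining (8) with (10) and dividing by $\tau$ gives

$$
G_k^{\rm T}(\hat x_k-x^*)\ge F_k-C\varepsilon_k. \tag{11}
$$

The sum of (9) and (11) is $G_k^{\rm T}(\hat z_k-x^*)\ge kF_k-(k-1)F_{k-1}-C\varepsilon_k$. By (5) and (7), we may replace $\hat z_k$ by $\tilde z_k$ at a cost of $C\alpha_k$. Summing over $k$, we get

$$
nF_n\le\sum_{k=1}^nG_k^{\rm T}(\tilde z_k-x^*)+CE_n. \tag{12}
$$

By (7) and Lemma 5.3, replacing $G_k$ by $m\hat d_k$ costs at most $CE_n$. Finally, $n(f(\hat x_n)-f^*)\le nF_n+C$ by Lemma 4.1(c). ■

We are ready for the main result. The set $X^*$ is non-empty, closed and convex, so it has a unique point of least norm.

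**Theorem 5.5** *Let Assumptions 3.1–3.4 hold, and let $x^*$ be the least-norm point of $X^*$. The iterates of (2) satisfy the following for every $i\in V$.*

(a) *For all $n\ge1$,*

$$
f(x_{i,n})-f^*\le\frac{m\|x^*\|^2}{n\alpha_n}+\frac Cn\sum_{k=1}^n\alpha_k+\frac C{\sqrt n}.
$$

*In particular, $\alpha_k=a/\sqrt k$ gives $f(x_{i,n})-f^*\le C(a+1/a)/\sqrt n$.*

(b) *If $k\alpha_k\to\infty$ and $\sqrt k\,\alpha_k\to0$, then $x_{i,n}\to x^*$.*

(c) *If $w_k=(2+\ln k)/\sqrt k$, then $x_{i,n}\to x^*$ and $f(x_{i,n})-f^*=O(\ln n/\sqrt n)$. Suppose in addition that, for some $\kappa,\nu>0$,*

$$
\operatorname{dist}(x,X^*)\le\kappa\,(f(x)-f^*)^\nu\quad\text{for all }x\in X. \tag{13}
$$

*Then $f(x_{i,n})-f^*=O(1/\sqrt n)$, with a constant that also depends on $\kappa$ and $\nu$.*

*Proof* Combine Lemma 5.4 with Lemma 4.2 for $\zeta_k=\hat d_k$. This gives

$$
n\big(f(\hat x_n)-f^*\big)+\frac{mb_{n+1}}2\|\tilde z_{n+1}-x^*\|^2\le mT_n+CE_n, \tag{14}
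$$

where $T_n=\frac12\sum_{k=1}^{n+1}w_k(\|x^*\|^2-\|\tilde z_k\|^2)$.

(a) We have $T_n\le b_{n+1}\|x^*\|^2/2\le\|x^*\|^2/\alpha_n$ and $E_n\le\sum_{k\le n}\alpha_k+2\sqrt n$. This proves the bound at $\hat x_n$. Since $g$ is Lipschitz on $B$, (5) gives $|f(x_{i,n})-f(\hat x_n)|\le C\alpha_n/n$, and (a) follows.

(b) We estimate $T_n$ more carefully. The least-norm point satisfies $(x^*)^{\rm T}(x^*-x)\le0$ for all $x\in X^*$. By (3) and (5),

$$
\frac1k\sum_{l=1}^k(x^*)^{\rm T}(x^*-\tilde z_l)\le\sigma_k:=D\operatorname{dist}(\hat x_k,X^*)+CE_k/k.
$$

Also, $\frac12(\|x^*\|^2-\|\tilde z_k\|^2)\le(x^*)^{\rm T}(x^*-\tilde z_k)$. Since $w_k$ is non-increasing, summation by parts gives

$$
T_n\le\sum_{k=1}^nk(w_k-w_{k+1})\sigma_k+(n+1)w_{n+1}\sigma_{n+1}. \tag{15}
$$

The coefficients of the $\sigma_k$ in (15) are non-negative and sum to $b_{n+1}$.

Under the hypotheses of (b), we have $E_n=O(\sqrt n)$ and $b_n/\sqrt n\to\infty$. The proof of (a) shows that $f(\hat x_n)\to f^*$, so $\sigma_n\to0$ by compactness. Hence $T_n\le o(b_{n+1})$ by (15), and $E_n=o(b_{n+1})$. Dividing (14) by $b_{n+1}$ shows that $\tilde z_n\to x^*$. By (5) and (3), the sequences $\hat z_n$, $\hat x_n$ and $x_{i,n}$ converge to $x^*$ as well.

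(c) This sequence $w_k$ is non-increasing, and

$$
(2+\ln n)\sqrt n\le b_n\le2(2+\ln n)\sqrt n.
$$

The first two claims therefore follow from (b) and (a). Under (13), the rate just obtained gives $\sigma_k=O(k^{-\nu'})$ for some $\nu'>0$, so $w_k\sigma_k=O(1/\sqrt k)$. Since $kw_k$ is increasing, $k(w_k-w_{k+1})\le w_k$. Thus (15) gives $T_n\le O(\sqrt n)$, and (14) gives $f(\hat x_n)-f^*=O(1/\sqrt n)$. We pass to $x_{i,n}$ as in (a). ■

By the Łojasiewicz inequality [1, Corollary 2.6.7], condition (13) holds whenever $X$ and $f$ are semialgebraic. The stepsize in (c) does not use $\kappa$ or $\nu$.

### 5.1 Limits of the result

We first show that a change of algorithm is necessary. For $q=1$, the iteration of [17] is

$$
\begin{aligned}
x_{i,k}&=P_X[\bar x_{i,k-1}-\alpha_kg'(m\bar s_{i,k-1})\nabla h_i(\bar x_{i,k-1})],\\
s_{i,k}&=\bar s_{i,k-1}+h_i(x_{i,k})-h_i(x_{i,k-1}),\qquad s_{i,0}=h_i(x_{i,0}).
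\end{aligned} \tag{16}
$$

**Proposition 5.6** *Let $m=3$, $X=[-1,1]$, $h_1(x)=h_2(x)=2x$, $h_3(x)=-3x$ and $g(t)=\max\{t,2t\}$, with any fixed $g'(0)\in[1,2]$. Let all entries of $A(k)$ be $1/3$ for odd $k$, and let $A(k)=I$ for even $k$. Suppose that $0<\alpha_1\le10^{-3}$ and $\alpha_k/2\le\alpha_{k+1}\le\alpha_k$. Then (16), started at $(x_{1,0},x_{2,0},x_{3,0})=(0,0,0.03)$, satisfies $f(x_{i,k})-f^*\ge0.98$ for all $i$ and $k$.*

The proof is in the appendix. The example satisfies Assumptions 3.1–3.3, and the stepsize $10^{-3}/k$ is admissible in [17].

Second, the order in Theorem 5.5(a) is optimal. The classical bound of [14] provides an absolute constant $c>0$ with the following property. For any deterministic method making $n$ first-order oracle calls in sufficiently high dimension, some convex $1$-Lipschitz function $\phi$ on the unit ball forces an error of at least $c/\sqrt n$. Take $g(t)=t$, $h_1=\phi$ and $h_i=0$ for $i>1$. The bound then applies to every deterministic distributed method with one oracle call per agent per slot, even with unlimited communication.

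Third, no dimension-free rate is possible if the lower bound on $R_{i,j}$ is dropped and the oracle returns arbitrary Clarke subgradients.

**Proposition 5.7** *Let $m=2$, $g(t)=t$, and let $X$ be the unit ball of $\mathbb R^p$ with $p>2n+2$. Consider a deterministic method in which each agent makes $n$ calls for a value and a Clarke subgradient. There are $\frac32$-Lipschitz functions $h_1,h_2$ with linear sum, and valid oracle answers, for which both agents' outputs have error $1$.*

*Proof* Answer every call with value $0$ and subgradient $0$. Let $Z$ consist of the query points and the two outputs, and choose a unit vector $c$ orthogonal to $Z$. Put

$$
h_1(x)=\tfrac12c^{\rm T}x+\operatorname{dist}(x,Z),\qquad h_2(x)=\tfrac12c^{\rm T}x-\operatorname{dist}(x,Z).
$$

At each point of $Z$ both functions vanish, and their Clarke subdifferential is the unit ball centred at $c/2$. The answers are therefore valid. The objective $f(x)=c^{\rm T}x$ vanishes on $Z$, while $f^*=-1$. ■

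## 6. Extensions

### 6.1 Extension I: stochastic errors

Suppose that a random error $\omega_{i,k}$ is added to $d_{i,k}$, while the values of $h_i$ remain exact. Assume that $\|\omega_{i,k}\|\le\Omega$ almost surely, and that $\omega_{i,k}$ has mean zero given the history before slot $k$. Then Theorem 5.5(a) holds for $\mathsf E f(x_{i,n})-f^*$, with $C$ depending also on $\Omega$.

Indeed, Lemmas 5.1–5.3 and inequality (12) use the directions only through their boundedness, so they hold on almost every sample path. Replacing $G_k$ by $m\hat d_k$ in (12) now adds the term

$$
-\sum_{k\le n}\sum_i\omega_{i,k}^{\rm T}(\tilde z_k-x^*).
$$

Its mean is zero, because $\tilde z_k$ is determined before slot $k$. The rest of the proof of (a) is unchanged.

### 6.2 Extension II: star-convex objectives

The proof of Theorem 5.5(a) uses convexity of $f$ only in (10). Part (a) therefore holds without Assumption 3.1(b), for any minimizer $x^*$ such that

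$$
f\big((1-\tau)x+\tau x^*\big)\le(1-\tau)f(x)+\tau f^*\quad\text{for all }x\in X,\ \tau\in[0,1].
$$

## 7. Application to distributed regression

Following [17], consider vertically distributed data. There are $N$ responses $Y_j$ known to all agents, and agent $i$ holds column $i$ of an $N\times m$ design matrix $U$. With a convex loss $\ell$ and private weakly convex penalties $\pi_i$, the objective is

$$
f(x)=\sum_{j=1}^N\ell\Big(Y_j-\sum_{i=1}^mU_{j,i}[x]_i\Big)+\sum_{i=1}^m\pi_i([x]_i),
$$

to be minimized over a box $X$. This is problem (1) with $q=N+1$ and

$$
h_{i,j}(x)=\frac{Y_j}m-U_{j,i}[x]_i\ \ (j\le N),\qquad h_{i,N+1}(x)=\pi_i([x]_i),\qquad g(s)=\sum_{j=1}^N\ell([s]_j)+[s]_{N+1}.
$$

The first $N$ inner components are affine, and $g$ is increasing in the last. Hence Assumption 3.1 holds whenever $f$ is convex.

### 7.1 Robust sparse regression

Take $\ell(t)=|t|$ and $\ell_1$ penalties. Then $\rho=0$, and for $j\le N$ the component $[\nabla g_k(s)]_j$ is $k[s]_j$ clipped to $[-1,1]$. The last component equals $1$. The problem is semialgebraic, so Theorem 5.5(c) gives both convergence of the iterates and the rate $O(1/\sqrt n)$.

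### 7.2 Nonconvex penalties

Take $\ell(t)=t^2/2$ and the minimax concave penalty [20] with parameters $a,\theta>0$:

$$
\pi_i(t)=\begin{cases}a|t|-t^2/(2\theta), & |t|\le a\theta,\\ a^2\theta/2, & \text{otherwise.}\end{cases}
$$

The function $\pi_i(t)+t^2/(2\theta)$ is convex, so $f$ is convex when $U^{\rm T}U\succeq I/\theta$. Here the private functions are neither smooth nor convex, and convexity is a joint property of all the agents' data. Theorem 5.5(c) again gives both conclusions.

## 8. Discussion

We have extended the convergence theorem of [17], with a new algorithm, to weakly convex nonsmooth parts satisfying Assumption 3.1(e). We have also obtained the optimal order in the number of slots for the last iterate.

Several restrictions remain. The constant $C$ is not optimized, so we do not match the network dependence that [7] attains for sums of convex functions. On smooth problems, methods that exploit smoothness can be faster. We obtain convergence of the iterates together with the exact order $1/\sqrt n$ only under (13). It would also be useful to replace the proximal step on $g$ by a subgradient evaluation, and to allow noise in the values of $h_i$.

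## A. Appendix

*Proof of Lemma 4.1* Write $\mu=\mu_k$, so that $\rho\mu\le1/2$ and $\mu\le1/k$. Let $\lambda=\nabla g_k(s)$ and $t=s-\mu\lambda$, and define $\lambda',t'$ from $s'$ in the same way. Optimality of $t$ gives $\lambda\in\partial g(t)$ and $g_k(s)=g(t)+\frac\mu2\|\lambda\|^2$. Fix $\lambda_0\in\partial g(s)$.

(a) Adding the subgradient inequalities at $t$ and $s$ gives $(\lambda-\lambda_0)^{\rm T}(t-s)\ge-\rho\|t-s\|^2$. Hence $(1-\rho\mu)\|\lambda\|^2\le\lambda_0^{\rm T}\lambda$, and $\|\lambda\|\le2\Lambda$. Likewise $(\lambda'-\lambda)^{\rm T}(t'-t)\ge-\rho\|t'-t\|^2$, so $(s'-s)^{\rm T}(t'-t)\ge\frac12\|t'-t\|^2$. Thus $\|t'-t\|\le2\|s'-s\|$ and $\mu\|\lambda'-\lambda\|\le3\|s'-s\|$.

(b) The subgradient inequality at $t$, with $t'-t=s'-s-\mu(\lambda'-\lambda)$, gives

$$
g_k(s')\ge g_k(s)+\lambda^{\rm T}(s'-s)+\tfrac\mu2\|\lambda'-\lambda\|^2-\tfrac\rho2\|t'-t\|^2.
$$

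Now use $\|t'-t\|\le2\|s'-s\|$.

(c) Clearly $g_k\le g$. The subgradient inequality at $s$ gives

$$
g_k(s)\ge g(s)-\mu\Lambda\|\lambda\|+\tfrac\mu4\|\lambda\|^2\ge g(s)-\mu\Lambda^2.
$$

Using $t$ in the definition of $g_{k+1}(s)$ gives $g_{k+1}(s)\le g_k(s)+\frac12\|t-s\|^2\le g_k(s)+2\mu^2\Lambda^2$.

(d) Decrease the $j$th coordinate of $t$ by $\epsilon>0$. Monotonicity and the subgradient inequality give $0\ge-\epsilon[\lambda]_j-\rho\epsilon^2/2$. Divide by $\epsilon$ and let $\epsilon\to0$. ■

*Proof of Lemma 4.2* The point $\tilde z_k$ minimizes over $X$ the $b_k$-strongly convex function $\psi_k(x)=\sum_{l<k}\zeta_l^{\rm T}x+\frac{b_k}2\|x\|^2$. Therefore

$$
\begin{aligned}
\psi_{k+1}(\tilde z_{k+1})&\ge\psi_k(\tilde z_k)+\tfrac{b_k}2\|\tilde z_{k+1}-\tilde z_k\|^2+\zeta_k^{\rm T}\tilde z_{k+1}+\tfrac{w_{k+1}}2\|\tilde z_{k+1}\|^2\\
&\ge\psi_k(\tilde z_k)+\zeta_k^{\rm T}\tilde z_k-\tfrac{\alpha_k}2\|\zeta_k\|^2+\tfrac{w_{k+1}}2\|\tilde z_{k+1}\|^2.
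\end{aligned}
$$

Sum over $k\le n$. Then use $\psi_1(\tilde z_1)=\frac{w_1}2\|\tilde z_1\|^2$ and $\psi_{n+1}(x)\ge\psi_{n+1}(\tilde z_{n+1})+\frac{b_{n+1}}2\|x-\tilde z_{n+1}\|^2$. ■

*Proof of Lemma 4.3* The formula for the mean follows from double stochasticity. Let $\Phi(k,l)=A(k)\cdots A(l+1)$ and $\Phi(k,k)=I$. By [13, Corollary 1], restated as [17, Lemma A.1], Assumptions 3.2 and 3.3 imply

$$
\Big|[\Phi(k,l)]_{i,j}-\frac1m\Big|\le\gamma\beta^{k-l},\qquad\gamma=\Big(1-\frac\eta{4m^2}\Big)^{-2},\quad\beta=\Big(1-\frac\eta{4m^2}\Big)^{1/Q}.
$$

Put $\xi_{i,0}=\theta_{i,0}$. Unrolling the recursion gives

$$
\theta_{i,k}-\hat\theta_k=\sum_{l=0}^k(c_{l+1}\cdots c_k)\sum_{j=1}^m\Big([\Phi(k,l)]_{i,j}-\frac1m\Big)(\xi_{j,l}-\hat\xi_l).
$$

Hence $\delta(\theta_k)\le m\gamma\sum_{l=0}^k\beta^{k-l}\delta(\xi_l)$, which proves (a).

For $1\le l\le k$ we have $k/l\le1+k-l$. Since $l\alpha_l\le k\alpha_k$, it follows that $\alpha_l/l\le(1+k-l)^2\alpha_k/k$. This proves (b), because $\sum_{t\ge0}(1+t)^2\beta^t<\infty$.

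The same inequality gives $\sum_{k\ge l}k\beta^{k-l}\le Cl$ for $l\ge1$, and the sum is at most $C$ for $l=0$. Exchanging the order of summation proves (c). ■

*Proof of Proposition 5.6* We show by induction that, for even $k$,

$$
x_{1,k}=x_{2,k}=u-W,\quad x_{3,k}=u+2W,\quad\frac{\alpha_{k+1}}3<u\le0.6,\quad\frac{10\alpha_{k+1}}3\le W\le0.01.
$$

This holds at $k=0$ with $u=W=0.01$. Assume it at $k$, and write $\alpha=\alpha_{k+1}$ and $\alpha'=\alpha_{k+2}$. In the next two slots all points stay within $12\alpha$ of $u$, so the projection is inactive.

Iteration (16) preserves $\sum_is_{i,k}=\sum_ih_i(x_{i,k})$, and this sum equals $u-10W$. In slot $k+1$, all agents therefore use $\lambda=g'(u-10W)$, and

$$
3s_{1,k+1}=3s_{2,k+1}=u-4W-12\alpha\lambda,\qquad3s_{3,k+1}=u+8W-27\alpha\lambda.
$$

In slot $k+2$, agent $i$ uses $\lambda_i=g'(3s_{i,k+1})$. The new parameters are

$$
u'=u-\frac{\alpha\lambda+\alpha'(4\lambda_1-3\lambda_3)}3,\qquad W'=\frac{5\alpha\lambda+\alpha'(2\lambda_1+3\lambda_3)}3.
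$$

All multipliers lie in $[1,2]$. Thus $10\alpha'/3\le W'\le20\alpha/3\le0.01$ and $-7\alpha/3\le u'-u\le\alpha/3$.

For the lower bound on $u'$, suppose first that $u\le25\alpha$. From $W\ge10\alpha/3$ we get $u-10W<0$, so $\lambda=1$. Then

$$
3s_{1,k+1}\le\big(25-\tfrac{40}3-12\big)\alpha<0,\qquad3s_{3,k+1}>\big(\tfrac13+\tfrac{80}3-27\big)\alpha=0.
$$

So $\lambda_1=1$, $\lambda_3=2$, and $u'=u+(2\alpha'-\alpha)/3\ge u$. If instead $u>25\alpha$, then $u'>22\alpha$. In both cases $u'>\alpha/3\ge\alpha_{k+3}/3$.

For the upper bound, $u\le1/2$ implies $u'\le0.6$. If $u>1/2$, then $3s_{1,k+1}>0.5-0.04-0.024>0$, so $\lambda_1=2$ and $u'<u$. This completes the induction.

Every iterate is therefore at least $-12\alpha_1\ge-0.012$. Since $f(x)=\max\{x,2x\}$ and $f^*=-1$, the claim follows. ■
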